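# THE WORST-CASE EXPONENT OF A SHRINKING PROJECTION METHOD FOR THE SPLIT COMMON FIXED POINT PROBLEM IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $S_1,S_2$ be nonexpansive self-mappings of real Hilbert spaces $H_1,H_2$, and let $T:H_1\to H_2$ be a nonzero bounded linear operator. Ha's shrinking projection algorithm converges to a point of $\mathrm{Fix}(S_1)\cap T^{-1}(\mathrm{Fix}(S_2))$ whenever this set is nonempty. For $\dim H_1=d\ge2$, we count the iterations until the residual first falls below $\varepsilon$ times the initial distance to this set. For fixed $d$ and $\varepsilon\to0$, the worst-case count is $\varepsilon^{-\alpha_d+o(1)}$, where

$$\alpha_{2s+2}=2-2^{-s},\qquad \alpha_{2s+3}=2-\tfrac23\,2^{-s}\qquad(s=0,1,2,\dots).$$

The upper bound comes from a theorem on the projections of one point onto an arbitrary decreasing sequence of closed convex subsets of $\mathbb R^d$. The lower bound holds with $H_2=\mathbb R^{d+1}$ and an isometric $T$.

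**Key words:** *split common fixed point problem, shrinking projection method, iteration complexity, nonexpansive mapping, Macbeath region*

## 1. Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces, $S_i:H_i\to H_i$ are nonexpansive, and $T:H_1\to H_2$ is linear, bounded and nonzero. The *split common fixed point problem* (SCFPP) asks for a point of

$$\Omega:=\mathrm{Fix}(S_1)\cap T^{-1}(\mathrm{Fix}(S_2)),\tag{1.1}$$

which we assume to be nonempty. Censor and Segal [2] introduced problems of this type to extend the split convex feasibility problem of Censor and Elfving [1].

The shrinking projection method of Takahashi, Takeuchi and Kubota [3] keeps all the half-spaces found so far and projects the starting point $x_0$ onto their intersection. Ha [4] gave a version for the SCFPP that needs no knowledge of $\|T\|$, and proved that it converges strongly. We ask how many iterations it takes. Put

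$$r(x)=\max\Big\{\|x-S_1x\|,\ \frac{\|Tx-S_2Tx\|}{\|T\|}\Big\},\qquad R=\operatorname{dist}(x_0,\Omega).$$

The estimates in [4] imply that the squared step lengths are summable, and hence that $r(x_n)<\varepsilon R$ for some $n=O(\varepsilon^{-2})$. In $\mathbb R^d$, the packing argument used for cutting-plane methods [6, Proposition 1] gives $O(\varepsilon^{-d})$, which is no better when $d\ge2$. Linear rates are known for CQ-type methods under regularity assumptions [5]. Without such assumptions, the averaged iteration $x\mapsto(x+Sx)/2$ can need order $\varepsilon^{-2}$ steps even for a rotation $S$ of the plane.

In this paper we determine the worst-case exponent of Ha's algorithm in every dimension $d\ge 2$, without any regularity assumption (Theorem 3.2). It is given by

$$\alpha_2=1,\qquad\alpha_3=\tfrac43,\qquad\alpha_{d+2}=1+\tfrac12\alpha_d,\tag{1.2}$$

so that $\alpha_2,\alpha_3,\alpha_4,\ldots=1,\frac43,\frac32,\frac53,\frac74,\frac{11}6,\ldots$. Keeping all the half-spaces therefore improves on the exponent $2$ in every finite dimension, and the improvement is halved by each two further dimensions. The upper bound does not depend on how the half-spaces are produced (Theorem 3.4). The lower bound concerns Ha's algorithm, and not all algorithms: for a single mapping, for example, ellipsoid methods depend only logarithmically on $1/\varepsilon$ in fixed dimension [10].

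The closest geometric results that we know concern self-contracted curves. A mean width argument shows that these have finite length in bounded subsets of $\mathbb R^d$ [7, 8]. This would give $O(\varepsilon^{-1})$ steps if one projected the previous iterate in place of $x_0$. Paths of projections of a single point behave differently, as the Tikhonov path of infinite length in [9] shows. Our proofs borrow Macbeath regions and their comparison with caps from [11, 12], the use of outer parallel bodies from [13], and the ordering of a square by interleaved binary digits from [14]. The main new step is a recursion that removes two dimensions at once (Proposition 3.3).

## 2. Preliminaries

We write $B$ for the closed unit ball. The notation $X\lesssim Y$ means $X\le AY$, where $A$ depends only on the dimension and, when one has been fixed, on the exponent $a$.

If $C$ is closed and convex, $x=P_Cx_0$ is the metric projection of $x_0$ onto $C$, and $y\in C$, then

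$$\langle x-x_0,y-x\rangle\ge0.\tag{2.1}$$

We use three classical theorems.

* (Kirszbraun [15].) A nonexpansive mapping from a subset of $\mathbb R^k$ into $\mathbb R^k$ has a nonexpansive extension to $\mathbb R^k$.
* (John; see [16].) A convex body in $\mathbb R^k$ that is symmetric about $0$ lies between $\mathcal E$ and $\sqrt k\,\mathcal E$ for some ellipsoid $\mathcal E$ centred at $0$.
* (Minkowski; see [16].) A nonnegative affine function on a convex body in $\mathbb R^k$ is at most $k+1$ times its value at the centroid.

**Lemma 2.1.**

(a) *Let $U\subset\mathbb R^j$ be a convex body symmetric about $0$, let $A\ge1$, and let $w_1,\dots,w_J\in U$. Suppose that there are linear functionals $\varphi_i$ with $|\varphi_i|\le A$ on $U$ and $\varphi_i(w_i-w_{i'})\ge1$ for $i<i'$. Then $J\lesssim A^{(j+1)/2}$.*

(b) *Let $K\subset\mathbb R^k$ be nonempty, compact and convex. The points $y$ of a ball of radius $\Delta$ with $0<\operatorname{dist}(y,K)\le\rho$ form a set of volume $\lesssim\rho\Delta^{k-1}$.*

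(c) *If $E\subset E'\subset\mathbb R^k$ are convex bodies symmetric about $0$ and $\operatorname{vol}E'\le A\operatorname{vol}E$, then $E'\subset2^{k+1}AE$.*

*Proof.* (a) By John's theorem we may assume $AB\subset U\subset\sqrt jAB$, so that $\|\varphi_i\|\le1$. For $i<J$, take the open cap of height $1$ of the ball $w_i+AB$ in the direction of $\varphi_i$. It misses every ball $w_{i'}+AB$ with $i'>i$. These caps are therefore disjoint. Each has volume $\gtrsim A^{(j-1)/2}$ and lies in $(1+\sqrt j)AB$.

(b) The convex function $f=\operatorname{dist}(\cdot,K)$ has a gradient of norm $1$ outside $K$. At each such point, $\pm\partial_if\ge k^{-1/2}$ for some $i$ and some sign. Fix $i$ and the sign. On a line parallel to the $i$-th axis, the points where this holds and $0<f\le\rho$ form an interval of length at most $\sqrt k\rho$. Now apply Fubini's theorem.

(c) Let $v\in E'$ have norm $s>0$ in the norm whose unit ball is $E$. The sets $E+2iv/s$, for integers $0\le i\le s/2$, have disjoint interiors and lie in $2E'$. Hence $s/2\le2^kA$. □

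For a nonempty compact convex set $K\subset\mathbb R^k$ and a point $x$ with $\operatorname{dist}(x,K)\ge\rho>0$, define the convex body

$$\Theta(x,K,\rho)=\{\theta\in B:\ \langle\theta,x-y\rangle\ge\rho/2\ \text{ for all }y\in K\}.$$

**Lemma 2.2.** *If $|\langle\theta,v\rangle|\le\rho/16$ for all $\theta\in\Theta(x,K,\rho)$, then $x+v\in\operatorname{conv}(K\cup\{x\})+\frac\rho4B$.*

*Proof.* Otherwise there is a unit vector $\xi$ with $\langle\xi,v\rangle>b+\rho/4$, where $b=\max\{\langle\xi,y-x\rangle:y\in K\cup\{x\}\}\ge0$. Choose a unit vector $\theta^0$ with $\langle\theta^0,x-y\rangle\ge\rho$ on $K$. Put $s=\rho/(2\rho+2b)$ and $\theta=(1-s)\theta^0+s\xi$. Since $(1-s)\rho-sb=\rho/2$, we have $\theta\in\Theta(x,K,\rho)$. But
$$\langle\theta,v\rangle>-\rho/16+s(b+\rho/4)\ge\rho/16,$$
a contradiction. □

**Definition 2.3.** An *$\varepsilon$-chain* of length $N$ in $\mathbb R^k$ consists of points $u_n\in\mathbb R^k$, vectors $\theta_n\in B$ and times $t_n\in[0,1]$, for $1\le n\le N$, such that for all $n<m$,

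$$\langle\theta_n,u_n-u_m\rangle\ge\varepsilon,\tag{2.2}$$

$$\|u_n-u_m\|^2\le t_m-t_n.\tag{2.3}$$

Let $\mathcal N_k(\varepsilon)$ be the greatest length of such a chain, and put
$$\gamma_k=\limsup_{\varepsilon\to0}\frac{\log\mathcal N_k(\varepsilon)}{\log(1/\varepsilon)}.$$

The points of a chain are $\varepsilon$-separated, their diameter is at most $1$, and $t_{n+1}-t_n\ge\varepsilon^2$. Thus $\mathcal N_k(\varepsilon)\le1+\varepsilon^{-2}$ and $\gamma_1\le1$.

**Lemma 2.4.** *Let $1\le j<k$, and let $u_n\in\mathbb R^k$ and $t_n\in[0,1]$, $1\le n\le N$, satisfy (2.3). Suppose that for each $n$ there are $j+1$ vectors in $B$ that all satisfy (2.2) in the role of $\theta_n$ and span a parallelotope of $(j+1)$-volume at least $\sigma>0$. Then $\sigma N\lesssim\mathcal N_{k-j}(\varepsilon)$.*

*Proof.* Let $F$ be a uniformly random subspace of codimension $j$. Fix $n$, and let $V$ be the span and $\Sigma_n$ the convex hull of its $j+1$ vectors. Almost surely $F\cap V$ is a line, and this line is uniformly distributed in $V$. The simplex $\operatorname{conv}(\{0\}\cup\Sigma_n)$ lies in $B\cap V$ and has volume at least $\sigma/(j+1)!$. Hence $F$ meets $\Sigma_n$ with probability $\gtrsim\sigma$.

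Some $F$ therefore meets $\Sigma_n$ for $\gtrsim\sigma N$ indices $n$. For these indices, the points $P_Fu_n$, with vectors chosen from $F\cap\Sigma_n$, form an $\varepsilon$-chain in $F$. □

The next lemma counts the points at which the separating vectors are confined to a thin set. Its setting is as follows. Let $j\in\{1,2\}$ and $j<k$, and let

$$0<\varepsilon\le\rho\le1,\qquad\Delta\ge\varepsilon,\qquad b\ge\varepsilon/\Delta,\qquad c_0=\frac1{16(k+1)}.$$

Let $K\subset\mathbb R^k$ be nonempty, compact and convex, of diameter at most $1$. Let $W$ be a finite set of integers, and let $\{u_n:n\in W\}$ have diameter at most $\Delta$ and satisfy $\rho\le\operatorname{dist}(u_n,K)\le2\rho$. Put

$$K_n=\operatorname{conv}\big(K\cup\{u_m:m\in W,\ m>n\}\big).$$

Suppose that there are unit vectors $\theta_n$ with $\langle\theta_n,u_n-y\rangle\ge\varepsilon$ for $y\in K_n$, and write $\Theta_n=\Theta(u_n,K_n,\varepsilon)$. We call $n\in W$

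* *flat* if $\Theta_n$ lies within distance $c_0\varepsilon/\Delta$ of some $j$-dimensional subspace $V_n$ containing $\theta_n$;
* *narrow* if $\Theta_n$ lies within distance $b$ of the line $\mathbb R\theta_n$.

**Lemma 2.5.** *In this setting the following hold.*

(a) *The number of indices that are both flat and narrow is $\lesssim\rho b\Delta/\varepsilon^2$.*

(b) *There are a set $W^*\subset W$ and vectors $\vartheta_n\in B$, $n\in W^*$, such that $\langle\vartheta_n,u_n-y\rangle\ge\rho/2$ for all $y\in K\cup\{u_m:m\in W^*,\,m>n\}$, and*
$$\#\{n\in W:\ n\text{ is flat}\}\lesssim\log(2/\varepsilon)\,(\rho/\varepsilon)^{(j+1)/2}\,|W^*|.$$

*Proof.* **Step 1.** *Cells around the points.*

Put $L=K+3\rho B$ and
$$Z_n=\{v:\ |\langle\theta,v\rangle|\le\varepsilon/16\ \text{ for all }\theta\in\Theta_n\}.$$
The set $Z_n$ is convex and symmetric, and it contains $\frac\varepsilon{16}B$. By Lemma 2.2,

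$$u_n+Z_n\subset\operatorname{conv}(K_n\cup\{u_n\})+\tfrac\varepsilon4B\subset L.\tag{2.4}$$

In particular $u_m+Z_m\subset K_n+\frac\varepsilon4B$ for $m>n$. Since $\theta_n\in\Theta_n$, it follows that

$$\langle\theta_n,y-y'\rangle\ge\varepsilon/2\quad\text{for }y\in u_n+Z_n,\quad y'\in K\cup\bigcup_{m>n}(u_m+Z_m).\tag{2.5}$$

If $n$ is flat, the choice of $c_0$ gives

$$V_n^\perp\cap(k+1)\Delta B\subset Z_n.\tag{2.6}$$

**Step 2.** *Proof of* (a).

If $n$ is flat and narrow, then $Z_n\cap\Delta B$ contains the three sets
$$\tfrac\varepsilon{16}B,\qquad\theta_n^\perp\cap\tfrac{\varepsilon}{16b}B,\qquad V_n^\perp\cap\Delta B.$$
Its volume is therefore $\gtrsim\varepsilon(\varepsilon/b)\Delta^{k-2}$. For $j=1$ this uses $\varepsilon/b\le\Delta$.

By (2.4) and (2.5), the sets $u_n+(Z_n\cap\Delta B)$ are disjoint subsets of $L\setminus K$. They lie in one ball of radius $2\Delta$, so Lemma 2.1(b) bounds their total volume by a constant times $\rho\Delta^{k-1}$. This proves (a).

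**Step 3.** *The choice of $\vartheta_n$.*

Consider the centred Macbeath region $E_n=(L-u_n)\cap(u_n-L)$. We have $\rho B\subset E_n\subset7B$, and $Z_n\subset E_n$ by (2.4). Since $\langle\theta_n,y-u_n\rangle\le3\rho$ on $L$,

$$|\langle\theta_n,v\rangle|\le3\rho\quad\text{for }v\in E_n.\tag{2.7}$$

Let $\vartheta_n$ be the centroid of $\Theta(u_n,K,\rho)$. It satisfies the required inequality on $K$. Moreover,

$$\langle\theta,u_n-y\rangle+3\rho\ge0\quad\text{for }y\in L,\quad\theta\in\Theta(u_n,K,\rho).\tag{2.8}$$

Let $y\in L$ satisfy $\langle\vartheta_n,u_n-y\rangle\le4\rho$. Minkowski's theorem, applied to the function of $\theta$ in (2.8), gives $|\langle\theta,u_n-y\rangle|\le7(k+1)\rho$ on $\Theta(u_n,K,\rho)$. With $A_1=112(k+1)$, Lemma 2.2 then gives $u_n\pm(y-u_n)/A_1\in L$. Thus

$$\{y\in L:\ \langle\vartheta_n,u_n-y\rangle\le4\rho\}\subset u_n+A_1E_n.\tag{2.9}$$

**Step 4.** *Proof of* (b).

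Divide the flat indices into $\lesssim\log(2/\varepsilon)$ classes, in each of which $\operatorname{vol}E_n$ varies by a factor of at most $2$. Let $W'$ be the largest class. For $n\in W'$ put

$$I_n=\{m\in W':\ m>n,\ \langle\vartheta_n,u_n-u_m\rangle<\rho/2\}.$$

It suffices to show that $|I_n|\lesssim(\rho/\varepsilon)^{(j+1)/2}$. We then obtain $W^*$ by repeatedly selecting the least remaining $n\in W'$ and discarding $I_n$.

Let $m\in I_n$ and $v\in E_m$. By (2.8),

$$\langle\vartheta_n,u_n-(u_m+v)\rangle=2\langle\vartheta_n,u_n-u_m\rangle-\langle\vartheta_n,u_n-(u_m-v)\rangle\le4\rho.$$

Hence (2.9) gives

$$u_m+E_m\subset u_n+A_1E_n,\tag{2.10}$$

and by symmetry $E_m\subset A_1E_n$. As the volumes are comparable, Lemma 2.1(c) gives $E_n\subset A_2E_m$, with $A_2$ depending only on $k$. By (2.7),

$$|\langle\theta_m,v\rangle|\le3A_1A_2\rho\quad\text{for }v\in A_1E_n.\tag{2.11}$$

By the Cauchy–Binet formula, there is a $j$-dimensional coordinate subspace $\Pi$ whose orthogonal projection onto $V_m$ has determinant at least $\binom kj^{-1/2}\ge1/k$ in absolute value. The inverse of this projection has norm at most $k$. So there is $w_m\in\Pi$ with $\|w_m\|\le k\Delta$ and $u_n+w_m-u_m\in V_m^\perp$. By (2.6), $u_n+w_m\in u_m+Z_m$. By (2.10), $w_m\in\Pi\cap A_1E_n$.

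For $m<m'$ in $I_n$, (2.5) now gives $\langle\theta_m,w_m-w_{m'}\rangle\ge\varepsilon/2$. Consider the indices $m\in I_n$ that share one subspace $\Pi$. Apply Lemma 2.1(a) with $U=\Pi\cap A_1E_n$ and $\varphi_m=2\langle\theta_m,\cdot\rangle/\varepsilon$. By (2.11), the number of these indices is $\lesssim(\rho/\varepsilon)^{(j+1)/2}$. There are only $\binom kj$ choices of $\Pi$, so the bound on $|I_n|$ follows. □

## 3. Main results

We study the following algorithm from [4].

**Algorithm 3.1.** Choose $x_0\in H_1$ and put $C_0=D_0=H_1$. For $n\ge0$ let

$$\begin{aligned}
&y_n=S_1x_n,\qquad z_n=S_2Ty_n,\\
&C_{n+1}=\{z\in C_n:\ \|y_n-z\|\le\|x_n-z\|\},\\
&D_{n+1}=\{z\in D_n:\ \|z_n-Tz\|\le\|Ty_n-Tz\|\},\\
&x_{n+1}=P_{C_{n+1}\cap D_{n+1}}x_0.
\end{aligned}$$

The sets $C_n\cap D_n$ are closed and convex, and they contain $\Omega$ because $S_1$ and $S_2$ are nonexpansive. In particular $\|x_n-x_0\|\le R$.

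**Theorem 3.2.** *Let $d\ge2$, and let $\alpha_d$ be given by (1.2).*

(i) *For each $a>\alpha_d$ there is a constant $A=A(d,a)$ with the following property. For every problem (1.1) with $\dim H_1=d$ and every $x_0\notin\Omega$, Algorithm 3.1 satisfies*
$$\#\{n:\ r(x_n)\ge\varepsilon R\}\le A\varepsilon^{-a}\qquad(0<\varepsilon\le1).$$

(ii) *There is $c=c(d)>0$ such that, for every sufficiently small $\varepsilon>0$, some problem (1.1) with $H_1=\mathbb R^d$, $H_2=\mathbb R^{d+1}$, $Tx=(x,0)$ and $x_0=0\notin\Omega$ satisfies*
$$\|x_n-S_1x_n\|\ge\varepsilon R\qquad\text{for all }n\le\frac{c\,\varepsilon^{-\alpha_d}}{\log(1/\varepsilon)}.$$

We first bound the length of chains.

**Proposition 3.3.** *For $j\in\{1,2\}$ and $k>j$,*

$$\gamma_k\le\max\Big\{\frac{j+1}2,\ \frac{2j+2\gamma_{k-j}}{j+2}\Big\}.\tag{3.1}$$

*Consequently $\gamma_{d-1}\le\alpha_d$ for all $d\ge2$.*

*Proof.* Write $\gamma=\gamma_k$. We may assume $\gamma>(j+1)/2$. Fix $0<\delta<(\gamma-1)/2$, and let $\varepsilon\to0$ along a sequence on which $N:=\mathcal N_k(\varepsilon)=\varepsilon^{-\gamma+o(1)}$. Take an $\varepsilon$-chain of length $N$. We may assume that all its vectors $\theta_n$ have norm $1$. Put

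$$M=\varepsilon^{-\delta},\qquad\Delta_0=M/\sqrt N,\qquad b(\Delta)=N\varepsilon\Delta/M^2.$$

For small $\varepsilon$ we have $\varepsilon\le\Delta_0\le1$. The *scales* are the numbers $\Delta=2^i\Delta_0\le1$ with $i\ge0$. Every scale satisfies $b(\Delta)\ge\varepsilon/\Delta$. Since $\gamma>1+2\delta$, the largest scale satisfies $b(\Delta)\ge1$ for small $\varepsilon$.

**Step 1.** *Windows and levels.*

Fix a scale $\Delta$. Partition $\{1,\dots,N-1\}$ into *windows* according to the value of $\lfloor t_n/\Delta^2\rfloor$. There are at most $2\Delta^{-2}$ windows, and the points of each have diameter at most $\Delta$.

Given a window, let $K$ be the convex hull of all points of the chain that come after it. This set contains $u_N$. The *level* of an index $n$ of the window is the number $\rho=2^i\varepsilon$ with $\rho\le\operatorname{dist}(u_n,K)<2\rho$. It satisfies $\varepsilon\le\rho\le1$.

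The indices of one window that have one level form a set $W$ to which Lemma 2.5 applies, with $b=b(\Delta)$. This defines a set $\Theta_n(\Delta)$ for each $n<N$, and the notions *flat at $\Delta$* and *narrow at $\Delta$*. By construction,

$$\langle\theta,u_n-u_m\rangle\ge\varepsilon/2\tag{3.2}$$

whenever $\theta\in\Theta_n(\Delta)$, $m>n$, and $m$ has the same level as $n$ at scale $\Delta$.

**Step 2.** *Only $o(N)$ indices are both flat and narrow at some scale.*

Fix a scale. Sum Lemma 2.5(a) over the windows and over the levels $\rho\le M\varepsilon$. The number of flat and narrow indices of these levels is

$$\lesssim\Delta^{-2}\cdot\frac{M\varepsilon\,b(\Delta)\Delta}{\varepsilon^2}=\frac NM.$$

Next fix a level $\rho>M\varepsilon$, and apply Lemma 2.5(b) in each window. The points of later windows lie in $K$, so the union of the sets $W^*$ yields a $(\rho/2)$-chain. The definition of $\gamma$ gives $\mathcal N_k(\rho/2)\le\rho^{-\gamma}\varepsilon^{-o(1)}$, uniformly for $\varepsilon\le\rho\le1$. The number of flat indices of level $\rho$ is therefore at most

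$$(\rho/\varepsilon)^{(j+1)/2}\rho^{-\gamma}\varepsilon^{-o(1)}\le N\,M^{(j+1)/2-\gamma}\,\varepsilon^{-o(1)}.$$

Both bounds save a fixed power of $\varepsilon$ compared with $N$. There are only $O(\log(1/\varepsilon))$ scales and levels, so the claim follows.

**Step 3.** *Each remaining index has $j+1$ well-spread separating vectors.*

Let $n<N$ be an index that is not both flat and narrow at any scale. It is narrow at the largest scale, so it is not flat there. Let $\Delta$ be the least scale at which $n$ is not flat.

Suppose first that $\Delta=\Delta_0$. Starting from $\theta^0=\theta_n$, we can choose $\theta^1,\dots,\theta^j\in\Theta_n(\Delta_0)$, each at distance more than $c_0\varepsilon/\Delta_0$ from the span of its predecessors.

Suppose next that $\Delta>\Delta_0$. Then $n$ is flat, and hence not narrow, at $\Delta/2$. This forces $j=2$, because for $j=1$ every flat index is narrow. Choose $\theta^1\in\Theta_n(\Delta/2)$ at distance more than $b(\Delta/2)$ from the line spanned by $\theta^0=\theta_n$. Then choose $\theta^2\in\Theta_n(\Delta)$ at distance more than $c_0\varepsilon/\Delta$ from the span of $\theta^0,\theta^1$.

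In both cases the vectors $\theta^0,\dots,\theta^j$ span a parallelotope of volume $\gtrsim(\varepsilon\sqrt N/M)^j$.

**Step 4.** *Projection to dimension $k-j$.*

By the pigeonhole principle, $\gtrsim N/\log^3(1/\varepsilon)$ of these indices have the same $\Delta$, the same level at $\Delta$ and, if $\Delta>\Delta_0$, the same level at $\Delta/2$. By (3.2), Lemma 2.4 applies to this subsequence with $\varepsilon/2$ in place of $\varepsilon$. It gives

$$\frac N{\log^3(1/\varepsilon)}\Big(\frac{\varepsilon\sqrt N}M\Big)^j\lesssim\mathcal N_{k-j}(\varepsilon/2).$$

Hence $\gamma+j(\gamma/2-1-\delta)\le\gamma_{k-j}$. Letting $\delta\to0$ proves (3.1).

Finally, $\gamma_1\le1$, so the case $j=1$ gives $\gamma_2\le4/3$. The case $j=2$ gives $\gamma_k\le\max\{3/2,\,1+\gamma_{k-2}/2\}$. Comparison with (1.2) finishes the proof. □

A sequence of projections of one point is essentially a chain, with the squared distance to that point as its time. By (2.1), it has one additional separating direction, and this removes one more dimension.

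**Theorem 3.4.** *Let $d\ge2$ and $a>\alpha_d$. Let $\mathbb R^d=F_0\supset F_1\supset\cdots$ be nonempty closed convex sets, let $x_n=P_{F_n}x_0$, and suppose that $\|x_n-x_0\|\le R$ for all $n$, where $R>0$. Then*

$$\#\{n:\ \operatorname{dist}(x_n,F_{n+1})\ge\varepsilon R\}\lesssim\varepsilon^{-a}\quad(0<\varepsilon\le1),\qquad\sum_{n\ge0}\operatorname{dist}(x_n,F_{n+1})^a\lesssim R^a.$$

*Proof.* The second assertion follows by applying the first with a smaller exponent and summing over dyadic $\varepsilon$. To prove the first, assume $x_0=0$ and $R=1$, and keep only the indices that are being counted.

For each of these there is a unit vector $\theta_n$ with $\langle\theta_n,x_n-x_m\rangle\ge\varepsilon$ for all $m>n$. For $n<m$ write $\tau=\|x_m\|^2-\|x_n\|^2$. By (2.1),

$$0\le\langle x_n,x_m-x_n\rangle\le\tau/2,\qquad\|x_m-x_n\|^2\le\tau.\tag{3.3}$$

**Step 1.** *Reduction to an annulus.*

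At most one of the points has norm less than $\varepsilon$. Suppose that the bound is known for the points with $\frac12\le\|x_n\|\le1$. By rescaling, the annulus $2^{-i-1}\le\|x\|\le2^{-i}$ then contains $\lesssim(2^i\varepsilon)^{-a}$ of the points whenever $2^i\varepsilon\le1$. These bounds have sum $\lesssim\varepsilon^{-a}$. So we assume $\frac12\le\|x_n\|\le1$.

Write $\theta_n=\mu_nx_n/\|x_n\|+\xi_n$, with $\xi_n\perp x_n$ and $|\mu_n|\le1$.

**Step 2.** *Indices with $\|\xi_n\|\le\sqrt\varepsilon$.*

For such an $n$ and any $m>n$, (3.3) gives $\varepsilon\le\tau+\sqrt{\varepsilon\tau}$, and hence $\tau\ge\varepsilon/4$. There are at most $1+4/\varepsilon$ of these indices.

**Step 3.** *The other indices.*

Fix $\phi=2^{-i}\in(\sqrt\varepsilon,1]$, and consider the indices with $\phi/2<\|\xi_n\|\le\phi$. Divide them into $\lesssim\phi^{-2}$ groups, in each of which $\|x_n\|^2$ varies by at most $\phi^2$.

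Fix a group, and let $x_*$ be its first point. Put $e=x_*/\|x_*\|$, let $P$ be the orthogonal projection onto $e^\perp$, and define

$$\Phi v=\frac{Pv}\phi+\frac{\langle e,v\rangle}{\phi^2}e,\qquad\Psi\theta=\frac{P\theta}\phi+\langle e,\theta\rangle e.$$

Then $\langle\Psi\theta,\Phi v\rangle=\langle\theta,v\rangle/\phi^2$.

For $n<m$ in the group, we have $\|x_n-x_*\|\le\phi$ and $\tau\le\phi^2$. By (3.3),
$$|\langle x_*,x_m-x_n\rangle|\le\tau/2+\phi\sqrt\tau\le\tfrac32\phi\sqrt\tau.$$
It follows that $\|\Phi(x_m-x_n)\|^2\le10\tau/\phi^2$. Thus (2.3) holds for

$$u_n=\Phi x_n/4,\qquad t_n=(\|x_n\|^2-\|x_*\|^2)/\phi^2.$$

Since $\|Px_n\|\le\phi$, we have $\|\Psi x_n\|\le\sqrt2$ and $\|\Psi\theta_n\|\le2\sqrt2+1$. So the two vectors $\Psi\theta_n/6$ and $\Psi(\theta_n-x_n)/6$ lie in $B$. By (3.3), both satisfy (2.2) with $\varepsilon/(24\phi^2)$ in place of $\varepsilon$.

The vectors $\theta_n$ and $x_n$ span a parallelogram of area at least $\phi/4$, and the two least singular values of $\Psi$ are $1$ and $1/\phi$. Our two vectors therefore span an area of at least $1/144$. By Lemma 2.4 and Proposition 3.3, the size of the group is

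$$\lesssim\mathcal N_{d-1}\big(\varepsilon/(24\phi^2)\big)\lesssim(\phi^2/\varepsilon)^a.$$

Summing over the groups and over $\phi$, and using $a>1$, we obtain a total $\lesssim\varepsilon^{-a}\sum_\phi\phi^{2a-2}\lesssim\varepsilon^{-a}$. □

We next construct long chains. The additional inequality (3.4) will allow us to generate them with nonexpansive mappings.

**Proposition 3.5.** *Let $d\ge2$. For every sufficiently small $\varepsilon$ there is an $\varepsilon$-chain in $\mathbb R^{d-1}$, of length $\gtrsim\varepsilon^{-\alpha_d}/\log(1/\varepsilon)$, such that $\|u_n\|\le1$, $\|\theta_n\|\gtrsim1$ and*

$$\langle\theta_n-\theta_m,u_n-u_m\rangle\ge\varepsilon\|\theta_n-\theta_m\|^2\quad\text{for all }n,m.\tag{3.4}$$

*Proof.* **Step 1.** *The construction.*

Write $k=d-1$ as $2s+1$ or $2s+2$, and put $s'=\lfloor k/2\rfloor$. Let $\lambda\ge2$ be a power of $2$, and put

$$\lambda_i=\lambda^{2^{i-1}},\qquad\Lambda=\lambda_{s+1},\qquad N=4^\nu=\Lambda^2\prod_{i=1}^{s'}\lambda_i^2,\qquad\eta=\frac1{\lambda\sqrt N}.$$

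Since $\lambda_1\cdots\lambda_{i-1}=\lambda_i/\lambda$, we have $\eta=\Lambda^{-2}$ for odd $k$ and $\eta=\Lambda^{-3}$ for even $k$. In both cases

$$N=\eta^{-2}\lambda^{-2}=\eta^{-\alpha_d}.\tag{3.5}$$

Expand each $n\in\{0,\dots,N-1\}$ as

$$n=\sum_{i=1}^{s'}(\lambda_i/\lambda)^2n_i+(N/\Lambda^2)h,\qquad0\le n_i<\lambda_i^2,\quad0\le h<\Lambda^2.$$

Let $a_i,b_i\in\{0,\dots,\lambda_i-1\}$ be the integers formed by the binary digits of $n_i$ in even and in odd positions, respectively. Define $p\in\mathbb Z^{k-1}$, an integer $g$ and a diagonal matrix $G$ as follows.

* For odd $k$, let $p=(a_1,b_1,\dots,a_s,b_s)$, $g=h$ and $G=\operatorname{diag}(\lambda_1,\lambda_1,\dots,\lambda_s,\lambda_s)$.
* For even $k$, put $\bar a=\Lambda h+a_{s+1}$ and $\bar b=\Lambda h+b_{s+1}$. Let $p=(a_1,b_1,\dots,a_s,b_s,\bar a-\bar b)$, $g=\bar a+\bar b$ and $G=\operatorname{diag}(\lambda_1,\lambda_1,\dots,\lambda_s,\lambda_s,\Lambda)$.

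Each coordinate of $G^{-1}p$ lies in $[-1,1]$. Set

$$v_n=\eta\,(Gp,\,-g-\|p\|^2),\qquad\zeta_n=(2G^{-1}p,\,1).$$

Thus the $v_n$ lie on translates of a paraboloid, $v_0=0$, and $1\le\|\zeta_n\|\le2\sqrt k$. Writing $p',g'$ for the values of $p,g$ at an index $m$, we have

$$\langle\zeta_n,v_n-v_m\rangle=\eta\,(g'-g+\|p-p'\|^2).\tag{3.6}$$

**Step 2.** *For $n<m$, the right side of (3.6) is at least $\eta$.*

Suppose that $k$ is odd, or that $k$ is even and the pair $(\bar a,\bar b)$ is the same at $n$ and $m$. Then $g'\ge g$ and $(g',p')\ne(g,p)$, which suffices.

Otherwise at least one of $\bar a,\bar b$ is larger at $m$ than at $n$. Indeed, both increase if $h$ does, and for fixed $h$ the number $n_{s+1}$ is increasing in each of $a_{s+1},b_{s+1}$. Let $x,y$ be the increments of $\bar a,\bar b$. They are integers, so

$$g'-g+\|p-p'\|^2\ge x+y+|x-y|=2\max\{x,y\}\ge2.$$

**Step 3.** *The times.*

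We have $\|v_n-v_m\|\lesssim\eta(\|G(p-p')\|+|g-g'|)$. Suppose that $\lfloor n/4^l\rfloor=\lfloor m/4^l\rfloor$, where $0\le l\le\nu$.

A base-$4$ digit of $n$ in position $l'$ that belongs to $n_i$ contributes at most $2^{l'}\lambda/\lambda_i$ to each of $a_i,b_i$. Hence $\eta\lambda_ia_i$ and $\eta\lambda_ib_i$ change by at most $\eta\lambda2^l=2^{l-\nu}$ between $n$ and $m$. The contribution of $h$ to $\eta g$ is $h/\Lambda^2$ or $2h/\Lambda^2$, and it changes by at most $2\cdot4^{l-\nu}$. Therefore $\|v_n-v_m\|\lesssim2^{l-\nu}$.

Define
$$t_n=\frac1\nu\sum_{l=0}^{\nu-1}4^{l-\nu}\lfloor n/4^l\rfloor\in[0,1].$$
Given $n<m$, take the largest $l$ with $\lfloor n/4^l\rfloor\ne\lfloor m/4^l\rfloor$. Then $t_m-t_n\ge4^{l-\nu}/\nu$. The preceding estimate, applied with $l+1$, gives
$$\|v_n-v_m\|^2\le A_3^2\,\nu\,(t_m-t_n),$$
where $A_3$ depends only on $d$.

**Step 4.** *Normalization.*

Put
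$$u_n=\frac{v_n}{A_3\sqrt\nu},\qquad\theta_n=\frac{\zeta_n}{2\sqrt k},\qquad\varepsilon_\lambda=\frac\eta{2A_3\sqrt{k\nu}}.$$
This is an $\varepsilon_\lambda$-chain, and $\|u_n\|\le1$ because $u_0=0$. Adding (3.6) for $(n,m)$ and for $(m,n)$ gives

$$\langle\theta_n-\theta_m,u_n-u_m\rangle=2\varepsilon_\lambda\|p-p'\|^2\ge\varepsilon_\lambda\|\theta_n-\theta_m\|^2.$$

Given a small $\varepsilon$, take the largest $\lambda$ with $\varepsilon_\lambda\ge\varepsilon$. Then $\varepsilon_\lambda\lesssim\varepsilon$ and $\nu\lesssim\log(1/\varepsilon)$. By (3.5) and $\alpha_d<2$, we obtain $N\gtrsim\varepsilon^{-\alpha_d}/\log(1/\varepsilon)$. □

*Proof of Theorem 3.2.* **Step 1.** *The upper bound.*

Put $F_n=C_n\cap D_n$, and let $z\in F_{n+1}$. The two inequalities that define $F_{n+1}$ give

$$\|x_n-y_n\|\le2\|x_n-z\|,\qquad\|Ty_n-z_n\|\le2\|T\|\|y_n-z\|\le2\|T\|\|x_n-z\|.$$

Also $\|Tx_n-S_2Tx_n\|\le\|Ty_n-z_n\|+2\|T\|\|x_n-y_n\|$. Hence

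$$r(x_n)\le6\operatorname{dist}(x_n,F_{n+1}),\tag{3.7}$$

and (i) follows from Theorem 3.4.

For (ii), we first prescribe points $x_n,y_n,z_n$, and then check that Algorithm 3.1 produces them.

**Step 2.** *The points $x_n$.*

Take the chain of Proposition 3.5, indexed by $1,\dots,N$. Put $x_0=0$ and, for $1\le n\le N$,

$$e_n=\frac{(u_n,1)}{\sqrt{1+\|u_n\|^2}},\qquad R_n=1+4t_n,\qquad x_n=R_ne_n=\tau_n(u_n,1).$$

Here $1/\sqrt2\le\tau_n\le5$. For $0\le n<N$ define the affine function

$$f_n(z)=R_{n+1}-\langle e_{n+1},z\rangle.$$

The point of the half-space $\{f_n\le0\}$ nearest to $0$ is $x_{n+1}$.

The metric projection onto $B$ is nonexpansive, so $\|e_n-e_m\|^2\le|t_n-t_m|$. For $m\ge n+1$ and $t=t_m-t_{n+1}$, this gives

$$f_n(x_m)\le R_{n+1}-R_m(1-t/2)\le-4t+\tfrac52t\le-t.\tag{3.8}$$

**Step 3.** *The mapping $S_1$.*

For $1\le n<N$ put
$$\omega_n=2-t_n,\qquad q_n=\omega_n\tau_n\big(\theta_n,-\langle\theta_n,u_n\rangle\big),$$
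and let $q_0=(0,\dots,0,-1)$. Then $q_n\perp x_n$ and $1\lesssim\|q_n\|\lesssim1$. For $1\le n<m\le N$,

$$\langle q_n,x_n-x_m\rangle=\omega_n\tau_n\tau_m\langle\theta_n,u_n-u_m\rangle\ge\varepsilon/2.\tag{3.9}$$

For $1\le n<m<N$, (2.2) and (3.4) give

$$\begin{aligned}
\langle q_n-q_m,x_n-x_m\rangle&=\tau_n\tau_m\big\langle(\omega_n-\omega_m)\theta_n+\omega_m(\theta_n-\theta_m),\,u_n-u_m\big\rangle\\
&\ge\tfrac\varepsilon2\big(t_m-t_n+\|\theta_n-\theta_m\|^2\big)\gtrsim\varepsilon\|q_n-q_m\|^2.
\end{aligned}\tag{3.10}$$

The last inequality follows from (2.3), because $q_n$ is a fixed smooth function of $(u_n,\theta_n,t_n)\in B\times B\times[0,1]$. Note that the middle expression in (3.10) is positive. For the index $0$, we have $\langle q_0,x_0-x_m\rangle=\tau_m$ when $1\le m\le N$, and $\langle q_0-q_m,x_0-x_m\rangle=\tau_m$ when $1\le m<N$.

Let $\kappa=c_1\varepsilon$, where $c_1>0$ is small and depends only on $d$. For a parameter $\sigma\ge0$, put

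$$y_n=(1+\sigma)x_n-\kappa q_n\quad(0\le n<N),\qquad y_N=x_N.$$

First take $\sigma=0$. Expanding the squares and using the estimates above, we obtain for small $c_1$

$$\|y_n-x_m\|<\|x_n-x_m\|\quad(0\le n<m\le N),\tag{3.11}$$

$$\|y_n-y_m\|<\|x_n-x_m\|\quad(0\le n<m<N).\tag{3.12}$$

Next, $\|y_0\|=\kappa<R_1$. For $1\le n<N$ we have $\|y_n\|^2=R_n^2+\kappa^2\|q_n\|^2<R_{n+1}^2$, because $R_{n+1}-R_n\ge4\varepsilon^2$. Thus $f_n(y_n)>0$ for all $n<N$.

Now let $n+2\le m<N$, so that $t=t_m-t_{n+1}\ge\varepsilon^2$. By (3.8) and $q_m\perp e_m$,

$$f_n(y_m)=f_n(x_m)+\kappa\langle e_{n+1}-e_m,q_m\rangle\le-t+c_1\|q_m\|\,t<0.$$

These finitely many strict inequalities persist for a sufficiently small $\sigma>0$, which we now fix. For $n+1<N$ we then also have $f_n(y_{n+1})=-\sigma R_{n+1}<0$. In summary, for $0\le n<N$,

$$f_n(y_n)>0,\qquad f_n(y_m)<0\quad(n<m<N),\qquad f_n(y_N)\le0.\tag{3.13}$$

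By (3.11) with $m=N$ and by (3.12), the assignment $x_n\mapsto y_n$, $0\le n\le N$, is nonexpansive. Let $S_1$ be a nonexpansive extension of it to $\mathbb R^d$. Then $S_1x_N=x_N$. Since $q_n\perp x_n$,

$$\|x_n-S_1x_n\|\ge\kappa\|q_n\|\gtrsim\varepsilon\qquad(0\le n<N).\tag{3.14}$$

**Step 4.** *The mapping $S_2$.*

Let $Tx=(x,0)$. For $0\le n<N$ and numbers $0<\delta_n<f_n(y_n)$ still to be chosen, put

$$w_n=\Big(-\delta_ne_{n+1},\ \sqrt{2\delta_nf_n(y_n)-\delta_n^2}\Big),\qquad z_n=Ty_n-w_n,$$

and let $z_N=Ty_N$. Since $\|w_n\|^2=2\delta_nf_n(y_n)$, we have

$$\|z_n-Tz\|^2-\|Ty_n-Tz\|^2=2\delta_nf_n(z)\qquad(z\in\mathbb R^d,\ n<N).\tag{3.15}$$

Choose $\delta_0,\delta_1,\dots$ in turn. For $n<m<N$, (3.13) and (3.15) give $\|z_n-Ty_m\|<\|Ty_n-Ty_m\|$. Since $z_m\to Ty_m$ as $\delta_m\to0$, we can take $\delta_m$ so small that

$$\|z_n-z_m\|\le\|Ty_n-Ty_m\|\quad\text{for all }n<m.$$

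For $m=N$ this inequality follows from $f_n(y_N)\le0$. So the assignment $Ty_n\mapsto z_n$ is nonexpansive. Let $S_2$ be a nonexpansive extension of it to $\mathbb R^{d+1}$. Then $x_N\in\Omega$ and $x_0\notin\Omega$, so $0<R\le5$.

**Step 5.** *Algorithm 3.1 produces these points.*

Suppose that it has produced $x_0,\dots,x_n$, where $n<N$. By (3.11), $x_{n+1}\in C_{n+1}$. By (3.15),
$$D_{n+1}=\{z:\ f_0(z)\le0,\dots,f_n(z)\le0\},$$
and this set contains $x_{n+1}$ by (3.8). Thus
$$x_{n+1}\in C_{n+1}\cap D_{n+1}\subset\{f_n\le0\}.$$
Since $x_{n+1}$ is the point of this half-space nearest to $x_0$, it is the next iterate.

By (3.14), the first $N\gtrsim\varepsilon^{-\alpha_d}/\log(1/\varepsilon)$ iterates all satisfy $\|x_n-S_1x_n\|\gtrsim\varepsilon R$. Replacing $\varepsilon$ by a constant multiple of itself proves (ii). □

The upper bound applies in particular to the method of [3] for one mapping.

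**Corollary 3.6.** *Let $d\ge2$ and $a>\alpha_d$, and let $S:\mathbb R^d\to\mathbb R^d$ be nonexpansive with $\mathrm{Fix}(S)\neq\emptyset$. Let $x_0\in C_0=\mathbb R^d$ and*

$$C_{n+1}=\{z\in C_n:\ \|Sx_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.$$

*Then*
$$\sum_{n\ge0}\|x_n-Sx_n\|^a\lesssim\operatorname{dist}(x_0,\mathrm{Fix}(S))^a.$$

*Proof.* Use (3.7) and Theorem 3.4, with $S_1=S$ and with $S_2$ and $T$ equal to the identity. □

It also applies to the split convex feasibility problem.

**Corollary 3.7.** *Let $\dim H_1=d\ge2$ and $a>\alpha_d$. Let $K\subset H_1$ and $Q\subset H_2$ be closed convex sets with $\Omega=K\cap T^{-1}(Q)\ne\emptyset$. Then Algorithm 3.1 with $S_1=P_K$ and $S_2=P_Q$ satisfies*

$$\sum_{n\ge0}\Big(\operatorname{dist}(x_n,K)^a+\|T\|^{-a}\operatorname{dist}(Tx_n,Q)^a\Big)\lesssim R^a.$$

*Proof.* Metric projections are nonexpansive, so (3.7) and Theorem 3.4 apply. □

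The example in Theorem 3.2(ii) shows that $\alpha_d$ cannot be replaced by a smaller number in Theorem 3.4. That example uses two general nonexpansive mappings, so we do not claim that $\alpha_d$ is optimal in Corollaries 3.6 and 3.7. We have also not determined the factor $\varepsilon^{-o(1)}$ that separates the two parts of Theorem 3.2.
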